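# Random Spiking Neural Networks Have Line Spectra

Claude

*Autonomous unpublished manuscript*

## Abstract

A Spiking Neural Network (SNN) computes a Boolean function at every time step. We determine the limiting Fourier–Walsh spectrum of this function at a late time $t$, for random integrate-and-fire networks of large width $n$ and any fixed depth $L$ with static input. The low-degree part is the firing-rate network. Above it lies a gap, and all remaining weight sits on sharp *lines*. For $1\ll t\ll\sqrt n$, the lines are at the degrees $t^2(k^2\lambda_L+m_1\lambda_1+\dots+m_{L-1}\lambda_{L-1})$, where $k,m_l$ are nonnegative integers and $\lambda_l$ is an explicit constant attached to layer $l$. Every line carries positive weight. This gives the exact stability threshold of a spike, and shows that its spectrum generically reveals the depth of the network.

## 1 Introduction

SNNs communicate through binary events, so their outputs can be studied as Boolean functions. Araya, Datres and Kutyniok [1] took this view. They bounded the noise sensitivity of single spikes and of spike-count classifiers, and deduced that at fixed latency the Fourier–Walsh weight of a wide random classifier lies mostly on low degrees. Their bounds deteriorate with time, and they do not say whether weight really leaves the low degrees.

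We ask *where the Fourier weight of a spike goes as the network keeps running*. One might expect it to spread into a broad tail, since each layer mixes the rounding errors of $n$ neurons with different rates. Instead it collects on a discrete set of lines, which move to higher degrees as time passes.

**Contributions.** (1) We find the limiting spectrum of a late spike at every fixed depth, with no restriction on how fast time grows with width. (2) We identify exactly which lines are present, and show that the part below the first line is the rate network. (3) We obtain the limiting noise sensitivity, whose threshold $\nu\asymp1/\min\{t^2,n\}$ is the same at every depth.

**Related Works.** The closest work is [1], which proves upper bounds. Noise sensitivity of random sign networks is studied in [3]. Spectra of random non-spiking networks are studied on the cube in [4] and on the sphere in [5], and propagating Hermite expansions through layers is the method of [6]. Our ratios $\lambda_{l+1}/\lambda_l$ are the mean-field expansion factors of [7].

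It is known that integrate-and-fire rates converge to a clipped-ReLU network [8, 9]. Our lines describe what that limit averages out. A first-layer neuron is a sigma-delta modulator, and our single-neuron calculation follows Gray's analysis of its *temporal* spectrum [10]. For binary recurrent networks, mean-field calculations predict a jump of the kernel at coinciding inputs [11]. Corollary 4 proves such a jump in our model and resolves its profile. The proofs also borrow renovating events [12] and a superconcentration argument from [13].

**Notation.** We write $[a]=\{1,\dots,a\}$, $d_H$ for Hamming distance, $\operatorname{med}$ for the median, and $\Rightarrow$ for convergence in distribution. Put $\bar r=\min\{\max\{r,0\},1\}$ and $\phi(r)=2\bar r-1$. We use $\operatorname{sign}(0)=1$ and $0\cdot\infty=0$. Constants may depend on the depth and the threshold.

## 2 The Discrete-Time Model

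We use the network of [1] with its standing choice $\beta=1$ (no leak). For a static input $x\in\{-1,1\}^n$ and $l\in[L]$,

$$
\begin{cases}
u^{(l)}_t=u^{(l)}_{t-1}+W^{(l)}s^{(l-1)}_t-\frac\theta2\big(s^{(l)}_{t-1}+1\big),\\
s^{(l)}_t=\operatorname{sign}\big(u^{(l)}_t-\theta\big),\qquad s^{(0)}_t=x .
\end{cases}\tag{1}
$$

The network starts at rest, with $u_0^{(l)}=0$ and $s_0^{(l)}=-1$.

**Rate network.** Set $\rho^{(0)}=x$, $r^{(l)}=W^{(l)}\rho^{(l-1)}/\theta$ and $\rho^{(l)}=\phi(r^{(l)})$. We call a coordinate of $r^{(l)}$ the *drive* of its neuron. We fix one neuron of layer $L$, and write $s_t(x)$ for its spike and $\rho(x)$ for its coordinate of $\rho^{(L)}$.

**Assumptions.** All widths equal $n$, and the weights are i.i.d. $\mathcal N(0,1/n)$. The depth $L$ and threshold $\theta>0$ are fixed. Limits are taken as $n\to\infty$ and $t=t_n\to\infty$.

## 3 Spectral Measures of Boolean Functions

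Let $f=\sum_S\hat f(S)\chi_S$ be the Fourier–Walsh expansion [2], and let $f^{\le k}$ be its part with $|S|\le k$. For $\pm1$-valued $f$, the *spectral measure at scale $d$* is the probability measure

$$
\mathfrak m(f,d)=\sum_{S\subseteq[n]}\hat f(S)^2\,\delta_{|S|/d}.
$$

Measures carry the weak topology. A *line* is an atom of a limit of such measures at a positive location. It represents a constant amount of weight in a band of degrees of vanishing relative width.

If $x$ is uniform and $y$ is obtained by flipping each bit independently with probability $\nu$, then

$$
\mathbb E_{x,y}[f(x)f(y)]=\sum_S(1-2\nu)^{|S|}\hat f(S)^2 .\tag{2}
$$

As in [1], $\mathbf{ENS}_\nu(s_t)=\mathbb P_{W,x,y}[s_t(x)\ne s_t(y)]$.

## 4 Line Spectra of Random SNNs

All proofs are in the appendix. For one neuron the spectrum is fully explicit.

**Theorem 1** (Single neuron spectrum). *Let $L=1$ and $t=o(\sqrt n)$. Then, in probability,*

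$$
\mathfrak m(s_t,t^2)\to\Big(1-\sum_{k\ge1}a_k\Big)\delta_0+\sum_{k\ge1}a_k\,\delta_{(2\pi k/\theta)^2},
$$

*where*

$$
a_k=\frac{8}{\pi^2k^2}\int_0^1\sin^2(\pi kr)\,\frac{\theta e^{-\theta^2r^2/2}}{\sqrt{2\pi}}\,dr .
$$

For deeper networks, start from $q_0=1$ and $c_0=0$. Let $R_l=B_l+Z_l$, where $B_l$ and $Z_l$ are independent centered Gaussians with variances $c_{l-1}/\theta^2$ and $(q_{l-1}-c_{l-1})/\theta^2$. Set

$$
q_l=\mathbb E\,\phi(R_l)^2,\qquad c_l=\mathbb E\big(\mathbb E[\phi(R_l)\mid B_l]^2\big).
$$

Inductively, $c_l<q_l$ and $\frac12\le q_l<1$ for $l\ge1$. Define the *fundamentals* by

$$
\lambda_1=\frac{4\pi^2}{\theta^2},\qquad \lambda_{l+1}=\frac{4\,\mathbb P[0<R_l<1]}{\theta^2}\,\lambda_l,\tag{3}
$$

and let

$$
\Lambda_l=\Big\{k^2\lambda_l+\sum_{i<l}m_i\lambda_i:\ k,m_i\in\mathbb Z_{\ge0}\Big\}.
$$

This set has finitely many points in each bounded interval. After passing to a subsequence, we are in one of two regimes, which fix a scale $d$ and a map $\gamma$.

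| Regime | $d$ | $\gamma(\mu)$ |
|---|---|---|
| $t^2/n\to0$ | $t^2$ | $\mu$ |
| $t^2/n\to\kappa\in(0,\infty]$ | $n$ | $\frac12(1-e^{-2\kappa\mu})$ |

**Theorem 2** (Multi-layer spectrum). *There are random weights $(P_\mu)_{\mu\in\Lambda_L}$, summing to one and with law depending only on $L$ and $\theta$, such that in both regimes*

$$
\mathfrak m(s_t,d)\ \Rightarrow\ \sum_{\mu\in\Lambda_L}P_\mu\,\delta_{\gamma(\mu)} .
$$

*Almost surely, $P_\mu>0$ for every $\mu\in\Lambda_L$. The weights are functions of the single Gaussian $B_L$, and $\mathbb EP_0=q_L$.*

The theorem describes one sampled network, without averaging its spectrum over $W$. The positions of the lines are deterministic. They grow like $t^2$ until $t\asymp\sqrt n$. For $t\gg\sqrt n$ they merge at degree $n/2$, where a uniformly random Boolean function has its weight.

The mechanism is as follows. A neuron with drive $r\in(0,1)$ has a phase close to $tr \bmod 1$, whose $k$th harmonic has degree about $k^2\lambda_lt^2$ in the first regime. This degree is the same for all neurons of layer $l$, so it survives their mixing. Later layers form products of these harmonics, and their degrees add.

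**Theorem 3** (Below the gap). *Let $\lambda_*=\min_{l\le L}\lambda_l$. If $k\to\infty$ and $\limsup k/d<\gamma(\lambda_*)$, then*

$$
\mathbb E_W\big\|s_t^{\le k}-\rho\big\|_2^2\to0 .
$$

*Moreover, $\mathbb E_W\|\frac1T\sum_{j\le T}s_j-\rho\|_2^2\le C/T^2$ for all $n,T$.*

Thus truncating the degree of one spike and averaging all spikes over time yield the same function. Every late spike has lines, and they cancel in the time average.

**Corollary 4** (Expected noise sensitivity). *If $\nu\to0$ and $\nu d\to z\in[0,\infty]$, then*

$$
\mathbf{ENS}_\nu(s_t)\to\frac12\sum_{\mu\in\Lambda_L}\mathbb E[P_\mu]\big(1-e^{-2z\gamma(\mu)}\big).
$$

*The limit is zero exactly when $\nu\min\{t^2,n\}\to0$. It equals $(1-q_L)/2$ when $z=\infty$.*

For comparison, the single-neuron bound $C(1+\theta)t^2\sqrt\nu$ of [1, Theorem 1] vanishes when $\nu=o(t^{-4})$. Corollary 4 shows that some dependence on time is necessary for spikes, and gives the correct one for static inputs at all fixed depths.

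**Corollary 5** (The spectrum reveals the depth). *For all but countably many $\theta$, the span of $\Lambda_L$ over $\mathbb Q$ has dimension $L$.*

## 5 Numerical Values

We evaluate the limiting formulas at $\theta=0.5$, the threshold used in the experiments of [1]. These values are not simulations. The first fundamentals are $\lambda_1\approx158$, $\lambda_2\approx484$ and $\lambda_3\approx1578$. A single neuron has $a_1\approx0.078$ and $a_2\approx0.019$, and its lines have total weight about $0.128$. Its noise sensitivity therefore levels off near $0.064$. This value is small because the drive lies outside $(0,1)$ on about 81% of inputs, so a low measured sensitivity is compatible with complete loss of phase.

Lines matter more when firing is sparse. As $\theta\to\infty$, their expected weight $1-q_L=4\,\mathbb E[\bar R_L(1-\bar R_L)]$ has order $1/\theta$, while $\mathbb E_W\operatorname{Var}_x\rho\le4/\theta^2$. They then carry almost all of the expected variance of a late spike.

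## 6 Conclusion

A late spike of a wide random SNN is its rate network plus a line spectrum with one fundamental per layer. Our limit theorems require static inputs and no leak, and they come without convergence rates.

**Future directions.** It would be interesting to find the finite-width shape of a line, to treat a leak of order $1/t$, and to learn whether the lines survive training.

## Appendix

Appendix A controls the network uniformly in time. Appendix B constructs a limit neuron and finds its lines. Appendix C proves convergence to it, and Appendix D deduces the results.

We use Slepian's lemma and the following standard facts about a centered Gaussian family $\xi$. An *$s$-correlated copy* of $\xi$ is $\xi^s=s\xi+\sqrt{1-s^2}\,\tilde\xi$, where $\tilde\xi$ is an independent copy and $s\in[0,1]$.

- **(F1)** $\mathbb P[|\xi_i|<b_i\ \forall i]\ge\prod_i\mathbb P[|\xi_i|<b_i]$ [14].
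- **(F2)** A stationary Gaussian sequence whose covariance tends to zero is mixing [15].
- **(F3)** If $F$ lies in the $m$th Wiener chaos, then $\mathbb E[F(\xi^s)\mid\xi]=s^mF(\xi)$ [16].
- **(F4)** $\mathbb P[\xi\in A,\ \xi^s\in A']\le(\mathbb P[\xi\in A]\,\mathbb P[\xi\in A'])^{1/(1+s)}$, by hypercontractivity [16].
- **(F5)** If $\xi$ is a finite vector with covariance $\Sigma$ and $F$ is Lipschitz, then $\operatorname{Var}F(\xi)=\int_0^1\mathbb E[\nabla F(\xi)^\top\Sigma\,\nabla F(\xi^s)]\,ds$ [13].

## A Counting Errors

Fix an input and a neuron of layer $l$, with weight vector $w$ and drive $r$. Put $\delta=\operatorname{dist}(r,\{0,1\})$. Let $N_k$ be its number of spikes up to time $k$, and let $e_k=N_k-k\bar r$. Its signed spikes satisfy

$$
\textstyle\sum_{j\le k}s_j=k\phi(r)+2e_k.\tag{4}
$$

Write $e^{(l)}_k$ for the vector of errors in layer $l$, with $e^{(0)}_k=0$, and set all errors to zero for $k\le0$. By (4), the cumulative input divided by $\theta$ is

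$$
I_k=kr+\xi_k,\qquad \xi_k=\tfrac2\theta\,w^\top e_k^{(l-1)}.
$$

By (1), the neuron fires at time $k$ exactly when $I_k\ge N_{k-1}+1$. Since the floor commutes with medians, $N_k=\lfloor M_k\rfloor$, where

$$
M_0=0,\qquad M_k=\operatorname{med}(M_{k-1},\,I_k,\,M_{k-1}+1).\tag{5}
$$

Hence $Y_k=M_k-kr$ obeys

$$
Y_k=\operatorname{med}(Y_{k-1}-r,\ \xi_k,\ Y_{k-1}+1-r).\tag{6}
$$

It lies between $\min\{\xi_k,Y_{k-1}+1-r\}$ and $\max\{\xi_k,Y_{k-1}-r\}$. For $r\in(0,1)$ and any $c\in\mathbb R$, this gives

$$
|Y_k-c|\le\max\{|Y_{k-1}-c|-\delta,\ |\xi_k-c|\}.\tag{7}
$$

**Lemma A.1.** *Let $\zeta_0,\zeta_1,\dots$ and $\delta>0$ be random variables, not necessarily independent. Suppose $\mathbb E\delta^{-1/2}\le K$ and $\sup_j\mathbb E|\zeta_j|^p\le K_p$ for all $p$. Then each moment of $\sup_{j\ge0}(|\zeta_j|-\delta j)$ is bounded in terms of these constants.*

*Proof.* The supremum is nonnegative. For $u,a\ge1$ and $p=3a+1$, it exceeds $u$ with probability at most

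$$
\mathbb P[\delta<u^{-2a}]+K_p\sum_{j\ge0}(u+ju^{-2a})^{-p}\le(K+2K_p)u^{-a}.\qquad\square
$$

**Lemma A.2.** *In every layer, uniformly in $n,k,x,y$, and for every $p\ge2$,*

$$
\mathbb E\delta^{-1/2}\le C,\qquad \|\xi_k\|_p+\|e_k\|_p\le C_p,\qquad \|r(x)-r(y)\|_p\le C_p\sqrt{d_H(x,y)/n},
$$

*where the norms are taken over the weights.*

*Proof.* Given the earlier layers, $r\sim\mathcal N(0,Q/\theta^2)$ with $Q=|\rho^{(l-1)}|^2/n$. Every centered Gaussian density is at most $1$ on $[\frac14,\infty)$, and $|\phi|\ge\frac12$ outside $[\frac14,\frac34]$. So $\mathbb E|\phi(r)|^{-1/2}\le C$ in every layer. Jensen's inequality gives $Q^{-1/4}\le\frac1n\sum_i|\rho_i^{(l-1)}|^{-1/2}$. Therefore $\mathbb E\delta^{-1/2}\le C\,\mathbb EQ^{-1/4}\le C$.

For any vector $v$ independent of $w$, we have $\mathbb E|w^\top v|^p\le C_p\frac1n\sum_i\mathbb E|v_i|^p$. As $\phi$ is Lipschitz, this proves the third bound by induction on $l$. It also bounds $\xi_k$ in terms of the errors of layer $l-1$.

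It remains to bound $e_k$. If $0<r<1$, iterating (7) gives

$$
|e_k|\le1+\sup_{j\ge0}(|\xi_{k-j}|-\delta j).
$$

If $r<0$, then (5) gives $0\le M_k\le\max_{0\le j\le k}I_j$. If $r>1$, the same applies to $k-M_k$, which solves (5) with input $k-I_k$. In both cases $|e_k|\le1+\sup_{j\ge0}(|\xi_j|-\delta j)$. Lemma A.1 completes the induction. $\square$

**Lemma A.3** (Saturated neurons). *Let $d_H(x,y)/n\to0$ and fix $j\le0$. With probability tending to one, $r(x)$ and $r(y)$ lie in the same component of $\mathbb R\setminus\{0,1\}$, and if that component is not $(0,1)$, then*

$$
e_{t+j}(x)=e_{t+j}(y)=e_t(x).
$$

*Proof.* The first assertion follows from Lemma A.2.

Next, $\mathbb P[N_K(x)\ne N_K(y)]\to0$ for each fixed $K$, by induction on layers. Indeed, $I_k(x)-I_k(y)\to0$ in $L^2$ for $k\le K$, by the assumption on $x,y$ in layer one and by the induction hypothesis afterwards. The count $N_K$ is determined by the events $\{I_k\ge m\}$ with $k,m\in[K]$. The density bound above gives $\mathbb P[|I_k(x)-m|\le\epsilon]\le2\epsilon$ for small $\epsilon$, so these events agree at $x$ and $y$ with probability tending to one.

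Finally, suppose $r\notin[0,1]$ and $|\xi_k|<\delta k$ for all $k>K$. Then either $I_k<0$ for all $k>K$ or $I_k>k$ for all $k>K$, so $e_k=e_K$ for $k\ge K$. The condition on $\xi$ fails with probability at most

$$
\mathbb P[\delta<K^{-1/4}]+C\sum_{k>K}K^{1/2}k^{-2}.
$$

Apply this at both inputs, let $n\to\infty$, and then let $K\to\infty$. $\square$

Let $\mathcal X$ be the separable Banach space of sequences $(\xi_j)_{j\le0}$ with $\xi_j=o(|j|)$, normed by $\sup_j|\xi_j|/(1+|j|)$. For $r\in(0,1)$, call $k$ a *renewal time* if

$$
|\xi_{k-i}-\xi_k|<\delta i\quad\text{for all }i\ge1 .
$$

To *start* (6) at time $k$ means to set $Y_k=\xi_k$.

**Lemma A.4** (Renewal). *If $k\le j$ is a renewal time, all solutions of (6) started at or before $k$ have the same value $\mathcal Y_j(r,\xi)$ at time $j$. For $j\le0$, the domain of $\mathcal Y_j$ is open in $(0,1)\times\mathcal X$ and $\mathcal Y_j$ is continuous there. For constants $c$, $\mathcal Y_j(r,\xi+c)=\mathcal Y_j(r,\xi)+c$.*

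*Proof.* For a solution started before $k$, iterating (7) with $c=\xi_k$ gives $|Y_{k-1}-\xi_k|<\delta$. Hence $Y_k=\xi_k$. On $\mathcal X$, the renewal condition is equivalent to $\sup_i|\xi_{k-i}-\xi_k|/i<\delta$, since the terms tend to zero. This condition is open and invariant under adding constants. From $k$ to $j$, the recursion consists of finitely many continuous steps that commute with adding constants. $\square$

Define the following function, which has period one in $u$:

$$
\mathcal E_j(r,u,\xi)=\lfloor u+jr+\mathcal Y_j(r,\xi)\rfloor-u-jr .
$$

It satisfies

$$
\mathcal E_j(r,u,\xi-c)=\mathcal E_j(r,u-c,\xi)-c .\tag{8}
$$

## B The Limit Neuron

### B.1 Construction

We proceed by induction on $l$, with $\Lambda_0=\{0\}$. Layer $l$ receives stationary covariance functions $C_\lambda$ on $\mathbb Z$, indexed by $\lambda\in\Lambda_{l-1}\setminus\{0\}$. Their sum $C$ satisfies

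$$
C(0)<\infty,\qquad C(j)\to0\ \text{ as }|j|\to\infty,\qquad C_{\lambda_i}(0)>0\ \text{ for }i<l.\tag{9}
$$

For $l=1$ the family is empty.

Let $\xi^{[\lambda]}$ be independent centered Gaussian sequences with these covariances, and put $\xi=\sum_\lambda\xi^{[\lambda]}$. Let $U$ be independent and uniform on $\mathbb R/\mathbb Z$. Fix $r\in(0,1)$. By (F1), time zero is a renewal time with probability at least $\prod_{i\ge1}\mathbb P[|\xi_{-i}-\xi_0|<\delta i]>0$. By (F2) and the ergodic theorem, there are almost surely arbitrarily early renewal times.

Thus $Y_j=\mathcal Y_j(r,\xi)$ is a stationary mixing sequence. By (7) and Lemma A.1 it has all moments, also after integration over $r=R_l\in(0,1)$. Put $M_j=jr+Y_j$ and $\mathcal E_j=\mathcal E_j(r,U,\xi)$. The *limit spike* is

$$
\mathsf s=\phi(r)+2(\mathcal E_0-\mathcal E_{-1})=2\big(\lfloor U+M_0\rfloor-\lfloor U+M_{-1}\rfloor\big)-1\in\{-1,1\}.\tag{10}
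$$

For $r\notin(0,1)$, put $\mathsf s=\phi(r)$ and $\mathcal E_j=0$.

The square-integrable functions of $(U,(\xi^{[\lambda]})_\lambda)$ decompose orthogonally as $\bigoplus_{\mu\in\Lambda_l}H_\mu$. Here $H_\mu$ is the closed span of the finite products $e^{2\pi\mathrm ikU}\prod_\lambda F_\lambda$ in which $F_\lambda$ lies in the $m_\lambda$th chaos of $\xi^{[\lambda]}$ and

$$
k^2\lambda_l+\sum_\lambda m_\lambda\lambda=\mu .
$$

The space $H_0$ consists of the constants. Let $\Pi_\mu$ be the projection onto $H_\mu$.

Shifting all sequences by one step and adding $r$ to $U$ preserves the measure and each $H_\mu$, and sends $\mathcal E_j$ to $\mathcal E_{j+1}$. So each sequence $(\Pi_\mu\mathcal E_j)_j$ is stationary. Setting $p_\mu(r)=\|\Pi_\mu\mathsf s\|_2^2$, we get

$$
\mathbb E\,\mathsf s=\phi(r),\qquad p_0(r)=\phi(r)^2,\qquad\sum_\mu p_\mu(r)=1 .
$$

The covariances passed to layer $l+1$ are

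$$
C^+_\mu(j)=\frac4{\theta^2}\,\mathbb E_{r=R_l}\langle\Pi_\mu\mathcal E_0,\Pi_\mu\mathcal E_j\rangle,\qquad\mu\in\Lambda_l\setminus\{0\}.\tag{11}
$$

Lemma B.2 will verify (9) for them.

For $\tau\in[0,\infty]$, a *$\tau$-pair* consists of this neuron and a primed copy with the same drive. Independently for each $\lambda$, the sequence $\xi'^{[\lambda]}$ is an $e^{-2\lambda\tau}$-correlated copy of $\xi^{[\lambda]}$. With an independent $D\sim\mathcal N(0,\lambda_l/\pi^2)$, we put $U'=U+\sqrt\tau D$ if $\tau<\infty$. If $\tau=\infty$, then $U'$ is uniform and independent of everything else. Since $\mathbb Ee^{2\pi\mathrm ik(U'-U)}=e^{-2k^2\lambda_l\tau}$, (F3) gives, for real square-integrable $F,G$,

$$
\mathbb E[FG']=\sum_{\mu\in\Lambda_l}e^{-2\mu\tau}\langle\Pi_\mu F,\Pi_\mu G\rangle.\tag{12}
$$

Because $U$ is uniform, $D$ is independent of $(U',\xi')$, as well as of $(U,\xi)$.

### B.2 Every line is present

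A neuron with small drive fires only when its Gaussian input is exceptionally large. On that event we can evaluate the leading term of each relevant Fourier–Hermite coefficient.

**Lemma B.1.** *Assume (9). For each $\mu\in\Lambda_l$, we have $p_\mu(r)>0$ for all sufficiently small $r>0$.*

*Proof.* The case $\mu=0$ is clear. Counting the integers in $(u+M_{-1},u+M_0]$ gives

$$
\int_0^1\big(\lfloor u+M_0\rfloor-\lfloor u+M_{-1}\rfloor\big)e^{-2\pi\mathrm iku}\,du=\int_{M_{-1}}^{M_0}e^{2\pi\mathrm ikv}\,dv.\tag{13}
$$

For $l=1$ we have $M_j=jr$. Adding the contributions of $\pm k$ yields

$$
p_{k^2\lambda_1}(r)=\frac{8\sin^2(\pi kr)}{\pi^2k^2}\qquad(k\ge1,\ 0<r<1),\tag{14}
$$

which settles this case.

Now let $l\ge2$. Put $\sigma^2=C(0)>0$ and $b=\sqrt{2\log(1/r)}$. Limits in this proof are as $r\downarrow0$.

*Step 1: for each $\epsilon>0$, $\mathbb P[Y_0\ge(\sigma-\epsilon)b]\to1$.* Let $N=\lfloor1/(rb)\rfloor$. The sequence $M_j$ is nondecreasing, and $\mathbb E(M_0-M_{-N})=rN\to0$. So $M_0-M_{-N}<1$ with probability tending to one. On this event the upper cap in the recursion (5) is never reached during $(-N,0]$, whence

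$$
Y_0\ge\max_{-N<j\le0}\xi_j-rN .
$$

Given $\alpha\in(0,1)$, keep only every $h$th index, with $h$ fixed so that all remaining correlations are at most $\alpha$. By Slepian's lemma, the maximum stochastically dominates $\sigma(\sqrt\alpha\,\zeta_0+\sqrt{1-\alpha}\max_{1\le i\le N/h}\zeta_i)$, where the $\zeta_i$ are independent standard Gaussians. Divided by $b$, this tends to $\sigma\sqrt{1-\alpha}$ in probability. Since $\alpha$ is arbitrary, the claim follows. In particular,

$$
\varepsilon_r:=\mathbb P[Y_0=\xi_0]\to0 .
$$

*Step 2: $\operatorname{Var}Y_0\to0$.* Fix $r$ and start (6) at time $-m$. Let $F_m$ be its value at time zero, and let $\iota\in[-m,0]$ be the last time at which this solution equals its input.

The function $F_m$ is Lipschitz. Outside finitely many hyperplanes of the form $\xi_i-\xi_j=\text{const}$ with $i\ne j$, it is locally $\xi_\iota$ plus a constant. These hyperplanes are null, because $C(j)=C(0)$ for some $j\ne0$ would make $C$ periodic, contrary to (9). So (F5) gives

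$$
\operatorname{Var}F_m=\int_0^1\mathbb E\,C(\iota-\iota^s)\,ds,
$$

where $\iota^s$ is computed from an $s$-correlated copy.

If $(-m,0]$ contains a renewal time, then $\iota$ is no earlier than that time, and the solution agrees with $Y$ from then on. Hence $\omega_j=\mathbb P[\iota=j]$ satisfies $\max_j\omega_j\le\varepsilon_r+o(1)$ as $m\to\infty$. Also $F_m\to Y_0$ in $L^2$, with domination supplied by (7). By (F4),

$$
\mathbb P[|\iota-\iota^s|\le K]\le\sum_{|i-j|\le K}(\omega_i\omega_j)^{\frac1{1+s}}\le(2K+1)\big(\max_j\omega_j\big)^{\frac{1-s}{1+s}} .
$$

Letting $m\to\infty$, we obtain

$$
\operatorname{Var}Y_0\le\sup_{|j|>K}|C(j)|+\sigma^2(2K+1)\int_0^1\varepsilon_r^{\frac{1-s}{1+s}}\,ds .
$$

Let $r\downarrow0$ and then $K\to\infty$.

*Step 3: the input at a spike.* Adjoin a real coordinate $V$, and define a measure $\mathbb Q_r$ by

$$
\mathbb E_{\mathbb Q_r}[F]=\frac1r\,\mathbb E\int_{M_{-1}}^{M_0}F\big((\xi^{[\lambda]})_\lambda,v\big)\,dv .
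$$

By stationarity, the density of $V$ is

$$
\frac{\mathbb P[M_0\ge v]-\mathbb P[M_{-1}\ge v]}r=\frac{\mathbb P[v\le Y_0<v+r]}r .
$$

So $\mathbb Q_r$ is a probability measure, and $V$ has the original law of $Y_0$ minus an independent uniform variable on $[0,r]$. Steps 1 and 2 show that, in $\mathbb Q_r$-probability,

$$
V-\mathbb EY_0\to0,\qquad V/b\ge\sigma-o(1).\tag{15}
$$

Under $\mathbb Q_r$ we have $M_0>M_{-1}$, and the median recursion then forces $\xi_0\ge M_0\ge V$.

Let $A$ be the set $\{\lambda_1,\dots,\lambda_{l-1}\}$. For $\lambda\in A$, put $\sigma_\lambda=C_\lambda(0)^{1/2}>0$ and $g_\lambda=\xi_0^{[\lambda]}/\sigma_\lambda$. Append the normalized sum of the other components at time zero, if it is nonzero. This gives a standard Gaussian vector $g$ of fixed dimension, with $\xi_0=\langle a,g\rangle$, $|a|=\sigma$ and $a_\lambda=\sigma_\lambda$.

Since $M_0-M_{-1}\le1$, for every $u>0$ and $\epsilon\in(0,1)$,

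$$
\mathbb Q_r[|g|>ub]\le r^{-1}\,\mathbb P[|g|>ub]\le C_\epsilon\, e^{(1-(1-\epsilon)u^2)b^2/2}.
$$

Thus $|g|/b\le1+o(1)$ in $\mathbb Q_r$-probability, and all its moments stay bounded. On the other hand, $\langle a,g\rangle/b\ge\sigma-o(1)$ by (15). Together these imply

$$
g/b\to a/\sigma\quad\text{in }\mathbb Q_r\text{-probability}.\tag{16}
$$

*Step 4: a nonzero coefficient.* Write $\mu=k^2\lambda_l+\sum_{\lambda\in A}m_\lambda\lambda>0$. With $\mathrm{He}_m$ denoting the monic Hermite polynomials, the function

$$
\psi=e^{-2\pi\mathrm ikU}\prod_{\lambda\in A}\mathrm{He}_{m_\lambda}(g_\lambda)
$$

lies in $H_\mu$ and has mean zero. By (10) and (13),

$$
\mathbb E[\mathsf s\psi]=2r\,\mathbb E_{\mathbb Q_r}\Big[e^{2\pi\mathrm ikV}\prod_{\lambda\in A}\mathrm{He}_{m_\lambda}(g_\lambda)\Big].
$$

By (15), (16) and the moment bounds, this equals

$$
2r\,b^{\sum m_\lambda}\,e^{2\pi\mathrm ik\,\mathbb EY_0}\Big(\prod_{\lambda\in A}(\sigma_\lambda/\sigma)^{m_\lambda}+o(1)\Big),
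$$

which is nonzero for small $r$. $\square$

**Lemma B.2.** *The covariances (11) satisfy (9) for layer $l+1$.*

*Proof.* Their sum is $C^+(j)=4\theta^{-2}\,\mathbb E_{r=R_l}\operatorname{Cov}(\mathcal E_0,\mathcal E_j)$, which is finite by the moment bound on $Y_0$.

For $r\in(0,1)$, $\mathcal E_j$ is $Y_j$ minus the fractional part of $U+jr+Y_j$. The Fourier series of the fractional part gives

$$
\operatorname{Cov}(\mathcal E_0,\mathcal E_j)=\operatorname{Cov}(Y_0,Y_j)+\sum_{k\ne0}\frac{e^{2\pi\mathrm ikjr}}{4\pi^2k^2}\,\mathbb E\,e^{2\pi\mathrm ik(Y_j-Y_0)} .
$$

By mixing, as $|j|\to\infty$ the first term tends to zero, and the last expectation tends to $|\mathbb Ee^{2\pi\mathrm ikY_0}|^2$. Integrate against the density of $R_l$ on $(0,1)$. Dominated convergence and the Riemann–Lebesgue lemma give $C^+(j)\to0$.

Finally, (10) gives $p_\mu(r)\le16\|\Pi_\mu\mathcal E_0\|_2^2$ for $\mu>0$. Lemma B.1 then shows that $C^+_\mu(0)>0$ for every nonzero $\mu\in\Lambda_l$, including $\lambda_1,\dots,\lambda_l$. $\square$

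## C Convergence to the Limit Neuron

Fix $J$, and take deterministic pairs of inputs $(x^a,y^a)$, $a\in[J]$, depending on $n$. Put $\nu_a=d_H(x^a,y^a)/n$, assumed positive, and $v^a=(y^a-x^a)/\sqrt{\nu_a}$. Assume that

$$
\nu_a\to0,\qquad \langle x^a,x^{a'}\rangle/n\to0,\qquad\langle v^a,v^{a'}\rangle/n\to0\quad(a\ne a'),\tag{17}
$$

and that $t^2\nu_a\to\tau_a\in[0,\infty]$.

The *limit system* of layer $l$ has drives $R^a=B_l+Z_l^a$, where the $Z_l^a$ are independent copies of $Z_l$. It has one $\tau_a$-pair with drive $R^a$ for each $a$. The families $(D^a,U^a,U'^a,\xi^a,\xi'^a)$ are independent of one another and of the drives.

**Proposition C.1.** *With the limit system of layer $L$,*

$$
\big(\rho(x^a),\rho(y^a),s_t(x^a),s_t(y^a)\big)_{a\in[J]}\Rightarrow\big(\phi(R^a),\phi(R^a),\mathsf s^a,\mathsf s'^a\big)_{a\in[J]} .
$$

*Proof.* For a neuron of layer $l$, let $G$ be the following family, indexed by $a\in[J]$ and $j\le0$:

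$$
r(x^a),\qquad D_n^a=\frac{r(y^a)-r(x^a)}{\sqrt{\nu_a}},
$$

$$
\eta^a_j=\xi_{t+j}(x^a)-\xi_t(x^a),\qquad\eta'^a_j=\xi_{t+j}(y^a)-\xi_t(x^a).
$$

Let $X$ be the same family with $r$ replaced by $\phi(r)/\theta$ and $\xi$ replaced by $2e/\theta$. For input coordinate $i$, let $X_i=(x_i^a/\theta,v_i^a/\theta,0,0)_a$. Then $G=\sum_iw_iX_i$, summed over layer $l-1$.

Given the earlier layers, distinct neurons of layer $l$ are therefore independent, and $G$ is centered Gaussian with covariance $\Sigma_n=\frac1n\sum_iX_iX_i^\top$. We prove the following by induction.

**(H$_l$)** Each entry of $\Sigma_n$ converges in probability to the corresponding covariance of $(R^a,\ D^a,\ \xi^a_j-\xi_0^a,\ \xi'^a_j-\xi_0^a)_{a,j}$ in the limit system of layer $l$.

For $l=1$, this follows from (17) together with $|v^a|^2/n=4$, $|\langle x^{a'},v^a\rangle|/n\le2\sqrt{\nu_a}$ and $4/\theta^2=\lambda_1/\pi^2$. Now assume (H$_l$).

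*Step 1: phases.* Define, modulo one,

$$
U_n^a=t\,r(x^a)+\xi_t(x^a),\qquad U_n'^a=U_n^a+t\sqrt{\nu_a}\,D_n^a .
$$

Consider the phases $U^a_n$ for all $a$, and the differences $U_n'^a-U_n^a$ for those $a$ with $\tau_a=\infty$. Take a nonzero integer combination of their defining real expressions, and add any finite real combination of coordinates of $G$. The result is conditionally centered Gaussian.

Its conditional variance tends to infinity in probability. Indeed, the conditional covariance of $(r(x^a),D_n^a)_a$ has a positive definite limit, at least one coefficient of these variables diverges, and the remaining terms have conditional variance bounded in probability by Lemma A.2. The corresponding conditional characteristic function thus tends to zero. Hence these phases and differences become independent uniform variables, independent of $G$. For $\tau_a<\infty$, we have $U_n'^a=U_n^a+\sqrt{\tau_a}D_n^a+o(1)$ in probability.

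It follows that $(G,(U_n^a,U_n'^a)_a)$ converges to its counterpart in the limit system, in finite-dimensional distributions. Since the conditional characteristic functions have deterministic limits, two distinct neurons converge jointly to independent copies. Lemma A.2 gives

$$
\mathbb E\sup_{j\le-K}\frac{|\eta^a_j|^2+|\eta'^a_j|^2}{(1+|j|)^2}\le\frac CK ,
$$

so the convergence also holds with $\eta^a,\eta'^a$ viewed in $\mathcal X$.

*Step 2: outputs.* In the finite network, time zero is a renewal time and $Y_0=\xi_0=0$. So if $r(x^a),r(y^a)\in(0,1)$ and $t+j\ge0$, then

$$
\begin{aligned}
e_{t+j}(x^a)&=\xi_t(x^a)+\mathcal E_j\big(r(x^a),U_n^a,\eta^a\big),\\
e_{t+j}(y^a)&=\xi_t(x^a)+\mathcal E_j\big(r(y^a),U_n'^a,\eta'^a\big).
\end{aligned}
$$

The common term $\xi_t(x^a)$ cancels in $X$. The map $\mathcal E_j$ is almost surely continuous at the limit, by Lemma A.4 and because a uniform phase avoids the jumps of the floor. Lemma A.3 handles all other drives. The continuous mapping theorem gives, in finite-dimensional distributions,

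$$
X\Rightarrow X_\infty=\frac1\theta\Big(\phi(R^a),\ \ 2D^a\mathbf 1_{\{0<R^a<1\}},\ \ 2(\mathcal E^a_j-\mathcal E^a_0),\ \ 2(\mathcal E'^a_j-\mathcal E^a_0)\Big)_{a,j}.\tag{18}
$$

Here we used (8) to absorb the common offset $\xi_0^a$ into the two phases. Shifting both phases by $\xi^a_0$ does not change their joint law with the other variables, because $U^a$ is uniform and independent of these variables and of $U'^a-U^a$.

Again, two neurons converge to independent copies. All coordinates of $X$ have bounded moments of every order, by Lemma A.2. So each entry of the empirical matrix $\frac1n\sum_iX_iX_i^\top$ of layer $l$ has mean tending to the corresponding entry of $\mathbb E[X_\infty X_\infty^\top]$, and variance tending to zero.

*Step 3: covariances.* We identify $\mathbb E[X_\infty X_\infty^\top]$. The first type of coordinate in (18) contributes $q_l/\theta^2$ on the diagonal and $c_l/\theta^2$ off it.

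Given the drives, the other three types have mean zero, and different values of $a$ are independent. These types are therefore orthogonal to the first, and orthogonal across different $a$. The second type is orthogonal to the last two, because $D^a$ is independent of each of $(U^a,\xi^a)$ and $(U'^a,\xi'^a)$. Its second moment is $\lambda_{l+1}/\pi^2$, by (3).

Finally, center the sequences $2\mathcal E^a/\theta$ and $2\mathcal E'^a/\theta$ at their common conditional mean, which does not affect (18). By (11) and (12), they have covariance $\sum_\mu C^+_\mu$ and cross-covariance $\sum_\mu e^{-2\mu\tau_a}C^+_\mu$. These are the covariances of $(\xi^a,\xi'^a)$ in layer $l+1$. This proves (H$_{l+1}$).

The proposition follows from (18) for $l=L$, since $s_t=\rho+2(e_t-e_{t-1})$ by (4). $\square$

## D Proofs of the Main Results

Take $p_\mu$ from layer $L$, and define

$$
P_\mu=\mathbb E[p_\mu(R_L)\mid B_L],\qquad\Psi_\tau(r)=\sum_{\mu\in\Lambda_L}e^{-2\mu\tau}p_\mu(r).
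$$

**Proof of Theorem 2.** We have $\sum_\mu P_\mu=1$ and $\mathbb EP_0=q_L$. Given $B_L$, the drive $R_L$ has a strictly positive density, so Lemma B.1 gives $P_\mu>0$.

Proposition C.1 and (12) imply

$$
\mathbb E_W\prod_{a\in[J]}s_t(x^a)s_t(y^a)=\mathbb E\prod_{a\in[J]}\Psi_{t^2\nu_a}(R^a)+o(1).\tag{19}
$$

Since $\Psi_\tau$ is continuous in $\tau\in[0,\infty]$, passing to subsequences shows that (19) needs only (17). Pairs with $\nu_a=0$ may be included, with $v^a=0$, because they contribute a factor one on both sides. As (19) holds along every such sequence, it is uniform over configurations whose quantities in (17) are bounded in absolute value by a given $\epsilon_n\to0$.

Fix $z_1,\dots,z_J>0$. Draw the pairs independently as in (2), with noise rates $\hat\nu_a=\frac12(1-e^{-2z_a/d})\sim z_a/d$. Then (17) holds in probability. For its last condition, $|\langle v^a,v^{a'}\rangle|/n$ has expectation at most $4\sqrt{\nu_a\nu_{a'}}$ given the numbers of flips. Since $n\nu_a$ is binomial,

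$$
\mathbb E\,e^{-2\mu t^2\nu_a}=\Big(1-\hat\nu_a\big(1-e^{-2\mu t^2/n}\big)\Big)^n\to e^{-2z_a\gamma(\mu)}.\tag{20}
$$

Average (19) over the pairs. Using (2), (20) and the independence of the $R^a$ given $B_L$, we obtain

$$
\mathbb E_W\prod_{a\in[J]}\int e^{-2z_au}\,\mathfrak m(s_t,d)(du)\ \to\ \mathbb E\prod_{a\in[J]}\sum_\mu P_\mu e^{-2z_a\gamma(\mu)} .
$$

Together with the constants, such products span an algebra of continuous functions that separates the points of the compact space of probability measures on $[0,\infty]$. The Stone–Weierstrass theorem gives convergence in distribution. The limit has no mass at infinity. $\square$

**Proof of Theorem 1.** For $L=1$ we have $B_1=0$, so the limit in Theorem 2 is deterministic. Integrating (14) against the law $\mathcal N(0,\theta^{-2})$ gives $a_k$. $\square$

**Proof of Theorem 3.** Let $h=s_t-\rho$. Since $\mathsf s-\phi(r)=\sum_{\mu>0}\Pi_\mu\mathsf s$, the proof of Theorem 2 with $J=1$ also gives, for each $z>0$,

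$$
\mathbb E\sum_Se^{-2z|S|/d}\,\hat h(S)^2\to\sum_{\mu>0}\mathbb E[P_\mu]\,e^{-2z\gamma(\mu)}\le e^{-2z\gamma(\lambda_*)} .
$$

Consequently,

$$
\limsup\mathbb E\|h^{\le k}\|_2^2\le\exp\big(-2z(\gamma(\lambda_*)-\limsup k/d)\big).
$$

Letting $z\to\infty$ shows that $\mathbb E\|h^{\le k}\|_2^2\to0$.

Write $x^{\oplus i}$ for $x$ with bit $i$ flipped. By Lemma A.2,

$$
\mathbb E\sum_S|S|\hat\rho(S)^2=\frac14\sum_{i\in[n]}\mathbb E\big(\rho(x)-\rho(x^{\oplus i})\big)^2\le C .
$$

So $\mathbb E\|\rho-\rho^{\le k}\|_2^2\le C/k$, which proves the first assertion. By (4), the time average minus $\rho$ equals $2e_T/T$, and Lemma A.2 proves the second. $\square$

**Proof of Corollary 4.** Average (19), with $J=1$, over a pair with noise rate $\nu$. The limit (20) remains valid for $z\in[0,\infty]$. Now use $\mathbf{ENS}_\nu(s_t)=\frac12(1-\mathbb E[s_t(x)s_t(y)])$. The last assertions follow from $\mathbb EP_0=q_L<1$ and $d\asymp\min\{t^2,n\}$. $\square$

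**Proof of Corollary 5.** The set $\Lambda_L$ contains $\lambda_1,\dots,\lambda_L$ and lies in their rational span. The quantities $\mathbb P[0<R_l<1]$ and $1-q_l$ are integrals of polynomials over $[0,1]$ against the density of $\mathcal N(0,q_{l-1}/\theta^2)$. By induction they are real-analytic in $\theta>0$, and hence so are the $\lambda_l$.

By (3), $0<\lambda_{l+1}/\lambda_l\le2/\theta^2$. So any nontrivial rational combination of the $\lambda_l$ is nonzero for large $\theta$, and by analyticity it has at most countably many zeros. There are countably many such combinations. For $\theta$ outside all their zero sets, $\lambda_1,\dots,\lambda_L$ are linearly independent over $\mathbb Q$. $\square$
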